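# A Sharp Threshold for Dual Graph Clustering of Gaussian Subspaces From Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*— Dual graph methods cluster samples with the help of a graph on the features. That graph is computed from the same data, so it is unclear how much it can add. We answer this question for Gaussian samples from subspaces of dimension at most $r$, with standardized features, well-spread covariances and white noise. Any two classes are assumed to differ by $\delta$ in the correlations of a non-negligible share of neighboring features, and the neighbors are unknown. For $n\sim c\log r$ samples, the minimax threshold for clustering is $\delta=r^{-\varphi(c)/4+o(1)}$, with an explicit function $\varphi$ that has three phases. Above the threshold, a polynomial-time dual graph algorithm recovers every label with high probability. Below it, no method beats guessing on a suitable family in dimension $2r$. We also exhibit subspaces that two graphs separate with $O(\log r)$ samples, while every method based on the sample Gram matrix needs $r^{1-\gamma}$ samples, for any fixed $\gamma>0$. The converse rests on a bound for the Fisher information left in paired data after the pairing is lost.**

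***Index Terms*— Subspace clustering, dual graph, feature manifold, insufficient sampling, phase transition, broken sample.**

## I. Introduction

A data matrix can be read by columns or by rows. Most subspace clustering methods read only the columns. Sparse subspace clustering [18], low-rank representation (LRR) with a column-wise error term [14], thresholded inner products [9] and $K$-subspaces [19] depend on the data $X$ only through the Gram matrix $X^TX$. So does the nearest-neighbor graph of the samples. We call such methods *one-side*.

Yin *et al.* [20], building on latent LRR [15] and co-clustering on manifolds [8], argued that the rows deserve a graph of their own. Their dual graph regularized LRR (DGLRR) assumes that the features lie on a manifold, and it is meant for scarce and noisy samples. Their experiments support this view, but leave a statistical question open. The feature graph must be estimated from the same few samples that it is supposed to cluster. Can it then achieve anything that one-side methods cannot, and where does its benefit end?

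We settle both points in a Gaussian model with far fewer samples than subspace dimensions. Our contributions are the following.

1) We give a dual graph algorithm that clusters $n\sim c\log r$ samples exactly, with high probability, when the classes differ by $\delta=r^{-\zeta}$ on enough neighboring features and $\zeta<\varphi(c)/4$. The ambient dimension is arbitrary, and the number of classes is unknown.

2) We prove that no method, whatever its running time, improves this exponent over the model class. Once $c$ reaches an explicit constant, the exponent is the same as when the true neighbors are given.

3) We show that one-side methods need $\Omega(\min\{\vartheta^{-4},r\})$ samples to separate isotropic Gaussians on two subspaces at angle $\vartheta$. On an explicit family, the second view therefore reduces the required sample size exponentially.

These results concern the information carried by the feature graph. Our algorithm is not the convex program of [20], and we make no claim about the minimizers of that program.

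Section II discusses earlier work, and Section III defines the model. Section IV gives the algorithm and the threshold. Section V contains examples and the comparison with one-side methods, and Section VI concludes. The theorems are proved in the Appendix.

## II. Related Work

### A. Clustering With Two Views

DGLRR [20] fits $X=XZ+GX+E$ with nuclear norms and graph Laplacian penalties on $Z$ and $G$. The theorem in [20] concerns convergence of the solver. Without graphs and noise, the model has many minimizers [21], so its statistical benefit is not evident. Shahid *et al.* [17] bound the recovery error for matrices that are smooth on two given graphs.

Learning the geometry of features from their correlations goes back at least to [12], and alternating between row and column geometries is developed in [3]. Even *et al.* [7] study when feature structure can be exploited efficiently in mixtures that differ in their *means*. In our model, all classes have the same mean and the same one-dimensional marginals.

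Rotation invariance is known to cost samples in supervised learning [13], [16]. Here there are no labels, and the arrangement of the coordinates is hidden. We are not aware of an earlier sharp clustering threshold in this setting.

### B. Hidden Pairings

Finding neighboring features is related to Gaussian database alignment. Our saturation point is the threshold for almost exact alignment found by Dai *et al.* [4]. Our main interest lies below that point, where most edges cannot be found and the graph nevertheless gives a polynomial gain. The resulting boundary resembles those of sparse mixture detection [6].

Inference from pairs whose matching has been lost is the broken sample problem [2], [5], [11]. We use the known second-moment bound for it as Lemma 8. That bound compares a broken sample with independent data. Our converse must compare two strongly dependent models with each other, which is the purpose of Lemma 9.

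## III. Subspaces With a Feature Manifold

### A. Data Model

Let $X\in\mathbb R^{d\times n}$ have columns $\mathbf x_j$ and rows $\mathbf x^u$. Class $a$ is described by a matrix $\Psi_a\in\mathbb R^{d\times r}$ with unit rows. Its columns span the class subspace, and its rows place the features on a sphere. Given labels $y_1,\dots,y_n$, we observe

$$\mathbf x_j=\sqrt\rho\,\Psi_{y_j}\mathbf g_j+\sqrt{1-\rho}\,\boldsymbol\xi_j, \tag{1}$$

where all $\mathbf g_j$ and $\boldsymbol\xi_j$ are independent standard Gaussian vectors. The signal fraction $\rho\in(0,1)$ is fixed. Put

$$R_a=\Psi_a\Psi_a^T,\qquad \Sigma_a=\rho R_a+(1-\rho)\mathrm{Id}.$$

All limits are taken as $r\to\infty$. We set

$$L=e^{\sqrt{\log r}}=r^{o(1)},\qquad \kappa=Ld/r.$$

The symbols $\|\cdot\|$, $\circ$ and $\mathrm{TV}$ denote the spectral or Euclidean norm, the entrywise product and total variation distance.

*Definition:* Distinct features $u,v$ are *$\alpha$-neighbors* if $R_a(u,v)\ge\alpha$ for every class $a$. The family $(\Psi_a)$ is *$(\alpha,\delta)$-separated* if:

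1) $\|R_a\|\le\kappa$ for every $a$;

2) for all $a\ne b$, there is a set $E_{ab}$ of at least $d^2/(Lr)$ pairs of $\alpha$-neighbors on which $|R_a(u,v)-R_b(u,v)|\ge\delta$.

When $\alpha=1-1/\log r$, we say simply *neighbors* and *$\delta$-separated*.

The first condition spreads each class over $r^{1-o(1)}$ directions. It allows only $d^2r^{-1+o(1)}$ neighbor pairs, so the second condition asks that a fraction $r^{-o(1)}$ of this number distinguish the two classes. Geometrically, the classes induce slightly different local distances on a common feature manifold. Neither the neighbors nor the sets $E_{ab}$ are known.

### B. The Threshold Exponent

Define

$$J_\rho=-\tfrac12\log(1-\rho^2),\qquad \Lambda(s)=sJ_\rho-\tfrac12\log(1-s^2\rho^2),$$

$$\varphi(c)=\min_{0\le s\le1}\{1-s+c\Lambda(s)\}\in(0,1]. \tag{2}$$

Let $s_*$ be the minimizer, and put $c_1=(J_\rho+\rho^2/(1-\rho^2))^{-1}$. There are three phases.

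| Range | Minimizer | $\varphi(c)$ |
|---|---|---|
| $0<c\le c_1$ | $s_*=1$ | $2cJ_\rho$ |
| $c_1<c<1/J_\rho$ | $c\Lambda'(s_*)=1$ | $1-s_*+c\Lambda(s_*)$ |
| $c\ge1/J_\rho$ | $s_*=0$ | $1$ |

For $\rho=1/2$, the transitions occur at $c\approx2.10$ and $c\approx6.95$. With $t_*=\Lambda'(s_*)$ and $I_*=s_*t_*-\Lambda(s_*)$, each row of the table gives

$$\varphi(c)=\min\{ct_*,1\}-cI_*. \tag{3}$$

## IV. Clustering With Two Graphs

### A. The Feature Graph

The log-likelihood ratio of a standard bivariate normal with correlation $\rho$ against independence is

$$\ell_\rho(a,b)=J_\rho+\frac{2\rho ab-\rho^2(a^2+b^2)}{2(1-\rho^2)}.$$

Fix parameters $\rho_1$ and $t$. For each set $H$ of four held-out samples, define a graph without loops by

$$W^H_{uv}=\mathbf 1\Big\{\sum_{l\notin H}\ell_{\rho_1}(X_{ul},X_{vl})\ge(n-4)t\Big\}. \tag{4}$$

This is a neighborhood graph with a norm-dependent radius. It joins two shortened rows $\mathbf a,\mathbf b$ when $\|\mathbf a-\mathbf b\|^2-(1-\rho_1)(\|\mathbf a\|^2+\|\mathbf b\|^2)$ is below a fixed level.

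### B. The Sample Graph

For distinct $j,k,j',k'$, let $H=\{j,k,j',k'\}$ and

$$T_{jk}^{j'k'}=\sum_{u,v}W^H_{uv}\,(X_{uj}X_{vj}-X_{uk}X_{vk})(X_{uj'}X_{vj'}-X_{uk'}X_{vk'}). \tag{5}$$

This statistic has mean zero when $y_j=y_k$. When $y_{j'}=y_j$ and $y_{k'}=y_k$, its conditional mean is a sum of squares. A false edge therefore adds noise but cannot cancel signal.

### C. Overall Algorithm and Complexity

**Algorithm 1** Dual Graph Clustering

**Input:** $X$, $\rho_1$, $t$, $\kappa$.

1) For every set $H$ of four samples, build the feature graph (4).
2) Join samples $j$ and $k$ if $T_{jk}^{j'k'}\le n^3\kappa\|W^H\|_F$ for all admissible $j',k'$.

**Output:** the connected components of the sample graph.

The sums in (4) can be computed once over all samples and corrected for each $H$. The cost is then $O(n^4d^2)$ arithmetic operations. The algorithm needs neither $\delta$ nor the number of classes.

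### D. Recovery Analysis

In the next two theorems, $\rho\in(0,1)$ and $c,\zeta>0$ are fixed, $n/\log r\to c$, and $\delta=r^{-\zeta}$.

*Theorem 1 (Exact Recovery):* Assume model (1) with at least two samples in every class. In each case below, Algorithm 1 returns the true partition with probability $1-o(1)$, uniformly over $d$, the family and the labels.

1) The family is $\delta$-separated, $\zeta<\varphi(c)/4$, and $(\rho_1,t)=(\rho,t_*)$.

2) The family is $(\alpha,\delta)$-separated for a fixed $\alpha\in(0,1)$, $cJ_{\alpha\rho}\ge1$, $\zeta<1/4$, and $(\rho_1,t)=(\alpha\rho,J_{\alpha\rho})$.

*Theorem 2 (Converse for All Methods):* Let $\zeta>\varphi(c)/4$. For large even $r$, there is a distribution on $\delta$-separated pairs $(\Psi_+,\Psi_-)$ with $d=2r$ that has the following property. If $\mathcal P_y$ is the resulting law of $X$ under labels $y\in\{\pm1\}^n$, then

$$\max_{y,y'}\mathrm{TV}(\mathcal P_y,\mathcal P_{y'})\to0.$$

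For $\zeta>1/4$, this remains true when the neighbor pairs are disclosed together with $X$.

Thus exact recovery over the whole class gives way, at one exponent, to instances where the data say asymptotically nothing about the labels. For $c\ge1/J_\rho$, having to learn the feature graph costs nothing in this exponent.

## V. Examples and Comparison With One-Side Methods

### A. Band-Limited Signals

Let the features be $d\ge r\log^2r$ equally spaced points on a circle, listed in an unknown order. Let class $a$ be spanned by the sines and cosines of frequencies $1,\dots,B_a$, where $r/4\le B_1<B_2\le r/2$. For features at angular distance $\omega$,

$$R_a(u,v)=B_a^{-1}\sum_{f=1}^{B_a}\cos(f\omega),\qquad \|R_a\|=d/(2B_a).$$

There are $\Theta(d^2/(r\log r))$ pairs with $1\le\omega r\log r\le2$. They are neighbors, and on them $R_1-R_2$ has order $(1-B_1/B_2)/\log^2r$. Theorem 1 therefore resolves a relative bandwidth difference $r^{-\zeta}$ for every $\zeta<\varphi(c)/4$.

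### B. Subspaces at a Small Angle

Let $r$ be even, $d=2r$, $\theta=1/\log r$ and $\vartheta=\delta\log r$, where $\delta=r^{-\zeta}$. Divide the features into $r/2$ blocks of four. Give each block its own coordinate plane in $\mathbb R^r$ and a sign $s$. In class $y\in\{\pm1\}$, its four rows of $\Psi_y$ are the unit vectors in that plane at angles

$$0,\qquad \theta+ys\vartheta,\qquad \pi/2,\qquad \pi/2+\theta+ys\vartheta. \tag{6}$$

Then $\Psi_y^T\Psi_y=2\,\mathrm{Id}$. For large $r$, the neighbors are exactly the first two and the last two features of each block. On these $r$ pairs, the classes differ by $2\sin\theta\sin\vartheta\ge\delta$. Hence the family is $\delta$-separated.

On each plane, $\Psi_+^T\Psi_-/2$ is the average of the identity and a rotation by $\pm2\vartheta$. All principal angles between the two subspaces therefore equal $\vartheta$.

### C. The Limit of One-Side Methods

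*Theorem 3:* There are absolute constants $c_0,C_0>0$ with the following property. In model (1), take two classes with $\Psi_a^T\Psi_a=(d/r)\mathrm{Id}$ and principal angles $\theta_1,\dots,\theta_r$. Let the labels be independent and uniform, and let $2\le n\le c_0r$. Every rule, possibly randomized, that decides from $X^TX$ whether $y_1=y_n$ has error probability at least

$$\frac12-C_0\Big(\frac nr\sum_{i=1}^r\sin^4\theta_i\Big)^{1/2}-C_0e^{-c_0r}.$$

*Corollary 4:* Fix $0<\zeta<1/4$, and take the family (6) with independent uniform labels. Algorithm 1 clusters $n=\lceil J_\rho^{-1}\log r\rceil$ samples exactly with probability $1-o(1)$. Whenever $n=o(r^{4\zeta}/\log^4r)$, every one-side method errs on a given pair of samples with probability at least $1/2-o(1)$.

*Proof:* Both classes have at least two samples with probability $1-o(1)$. Apply Theorem 1 with $\varphi(1/J_\rho)=1$, and Theorem 3 with $\theta_i=\vartheta$. □

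## VI. Conclusion and Future Work

In model (1), the feature graph acts like a supply of hidden samples. At angle $\vartheta$, one-side methods need a sample size of order at least $\min\{\vartheta^{-4},r\}$. For $\delta$-separated classes, two graphs need only that $r^{\varphi(c)}$ exceed $\delta^{-4}$ by a polynomial factor. No method improves this exponent over the class.

Several questions remain. Our converse uses $d=2r$, and much denser sampling of the feature manifold may permit a better exponent. Our analysis assumes Gaussian data with standardized features and ignores factors $r^{o(1)}$. It is also open whether a convex program such as DGLRR attains the threshold.

## Appendix

Implicit constants may depend on the fixed parameters, but not on $d$, the family or the labels.

We use the following consequence of Hermite expansion in canonical coordinates. Suppose two centered, jointly Gaussian vectors have largest canonical correlation $\varrho$. Then a function of the first and a function of the second have correlation at most $\varrho$ (Gebelein's inequality). If the functions are even, the bound is $\varrho^2$; compare [1].

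### A. Proof of Theorem 1

Put $I=I_*$ in case 1) and $I=0$ in case 2). Let $\phi=\min\{ct,1\}-cI$. By (3), $\phi=\varphi(c)$ in case 1), while $\phi=1$ in case 2). In both cases, $4\zeta<\phi$.

There are at most $n$ classes. Each satisfies $\|\Sigma_a\|\le\kappa$, and hence

$$\sum_v\Sigma_a(u,v)^2\le\kappa\quad\text{for all }u. \tag{7}$$

*Lemma 5 (Edge Probabilities):* Fix $H$, and let $p_{uv}=\Pr(W^H_{uv}=1)$. Every pair has $p_{uv}\le r^{-cI+o(1)}$. Every pair in $E_{ab}$ has $p_{uv}\ge r^{-cI-o(1)}$. Moreover,

$$\mathbb E\|W^H\|_F^2\le d^2r^{-cI-\min\{ct,1\}+o(1)}. \tag{8}$$

*Proof:* If $(a,b)$ is standard bivariate normal with correlation $\rho'$, then $\ell_{\rho_1}(a,b)$ has the law of

$$J_{\rho_1}+\frac{\rho_1}2\Big(\frac{1+\rho'}{1+\rho_1}\xi^2-\frac{1-\rho'}{1-\rho_1}\xi'^2\Big) \tag{9}$$

for independent standard normals $\xi,\xi'$. Thus $p_{uv}$ is increasing in the correlation of the two features in each sample. For $\rho'=\rho_1=\rho$, the logarithmic moment generating function of (9) is $\Lambda$.

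We also need a comparison. Let $P,Q$ be two laws of the pair of rows whose correlations lie in $[-\rho,\rho]$ and differ by at most $1/\log r$ in each sample. For fixed $q>1$, we have $\mathbb E_Q(dP/dQ)^q=e^{o(n)}$. Hölder's inequality gives

$$P(E)\le e^{o(n)}Q(E)^{1-1/q} \tag{10}$$

for every event $E$. Since $q$ is arbitrary, such a change of law preserves exponential rates.

In case 1), all correlations are at most $\rho$, so Chernoff's bound gives the first assertion. Cramér's theorem at correlation $\rho$, followed by (10), gives the second. In case 2), the first assertion is trivial, and (9) gives $p_{uv}\ge1/2$ on $E_{ab}$.

For independent rows, a change of measure to correlation $\rho_1$ bounds the edge probability by $e^{-(n-4)(t+I)}$. By (10), we have $p_{uv}\le r^{-c(t+I)+o(1)}$ whenever $|\Sigma_a(u,v)|\le1/\log r$ for all $a$. By (7), there are at most $nd\kappa\log^2r=d^2r^{-1+o(1)}$ other pairs. Summing the two bounds gives (8). □

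*Lemma 6:* Conditionally on the samples outside $H$, the variance of (5) is at most $128\kappa^2\|W^H\|_F^2$.

*Proof:* Write $W=W^H$. The statistic is a signed sum of four terms

$$F=\sum_{u,v}W_{uv}x_ux_vx'_ux'_v,$$

where $x\sim N(0,\Sigma)$ and $x'\sim N(0,\Sigma')$ are independent. Both covariances have unit diagonal and norm at most $\kappa$. By Schur's inequality, so do $\Sigma\circ\Sigma$, $\Sigma\circ\Sigma'$ and $\Sigma'\circ\Sigma'$.

Wick's formula expands $\mathbb EF^2$ into nine sums, one of which is $(\mathbb EF)^2$. The other eight are as follows.

- Two equal $\mathrm{tr}\big((W(\Sigma\circ\Sigma'))^2\big)$.
- Four equal $\mathrm{tr}\big(((W\circ\Sigma)\Sigma')^2\big)$, possibly with $\Sigma$ and $\Sigma'$ exchanged.
- Two equal $\sum W_{uv}W_{pq}\Sigma_{up}\Sigma_{vq}\Sigma'_{uq}\Sigma'_{vp}$. By the arithmetic–geometric mean inequality, this is at most the average of $\mathrm{tr}\big((W(\Sigma\circ\Sigma))^2\big)$ and $\mathrm{tr}\big((W(\Sigma'\circ\Sigma'))^2\big)$.

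Each is at most $\kappa^2\|W\|_F^2$. Hence $\mathrm{Var}\,F\le8\kappa^2\|W\|_F^2$, and the triangle inequality in $L^2$ finishes the proof. □

*Lemma 7:* For fixed $H$ and $a\ne b$, the count $N_{ab}=\sum_{e\in E_{ab}}W^H_e$ is at least $d^2r^{-1-cI-o(1)}$ with probability at least $1-r^{-\phi+o(1)}$.

*Proof:* Lemma 5 gives this lower bound for $\mathbb EN_{ab}$.

The variable $W^H_e$ is an even function of the two rows indexed by $e$. Samples are independent, and every $\Sigma_{a'}$ dominates $(1-\rho)\mathrm{Id}$. The largest canonical correlation between the rows of $e$ and those of $e'$ therefore satisfies

$$\varrho^2\le(1-\rho)^{-2}\sum_{a'}\sum_{u\in e,\,u'\in e'}\Sigma_{a'}(u,u')^2.$$

By (7), each feature lies in $O(\kappa)$ pairs of $E_{ab}$. Using (7) again and the covariance bound for even functions,

$$\mathrm{Var}\,N_{ab}\le r^{-cI+o(1)}\cdot O(n\kappa^2\cdot d\kappa)=d^4r^{-3-cI+o(1)}.$$

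The variance divided by the squared mean is at most $r^{-1+cI+o(1)}\le r^{-\phi+o(1)}$. Apply Chebyshev's inequality. □

*Proof of Theorem 1:* The conditional mean of (5) is

$$\mu=\sum_{u,v}W^H_{uv}\,(\Sigma_{y_j}-\Sigma_{y_k})_{uv}\,(\Sigma_{y_{j'}}-\Sigma_{y_{k'}})_{uv}.$$

By Lemma 6 and a union bound, with probability at least $1-128/n^2$, every quadruple satisfies $|T-\mu|\le n^3\kappa\|W^H\|_F$. On this event, all pairs with $y_j=y_k$ are joined.

For each pair with $y_j=a\ne b=y_k$, fix further samples $j'$ and $k'$ from classes $a$ and $b$. Then $\mu\ge\rho^2\delta^2N_{ab}$. With probability $1-o(1)$, all of these at most $n^2$ quadruples satisfy the bound of Lemma 7 and, by Markov's inequality, $\|W^H\|_F^2\le n^3\mathbb E\|W^H\|_F^2$. Then (8) gives

$$\frac{\mu}{\kappa\|W^H\|_F}\ge\delta^2r^{\phi/2-o(1)}>2n^3$$

for large $r$. No such pair is joined. □

### B. Proof of Theorem 2

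Given pairs $Z_i=(A_i,B_i)$ for $i\le m$, the *broken sample* consists of the unordered list of the $A_i$ and the unordered list of the $B_i$. Let $\mathcal O$ be its $\sigma$-field. The first lemma is known; see [2], [11].

*Lemma 8:* Suppose the pair law has $\chi^2$-divergence $\chi<1$ from the product of its marginals. Then the broken sample of $m$ independent pairs has $\chi^2$-divergence at most $\chi/(1-\chi)$ from its law under that product.

*Proof:* Let $K$ be the density of the pair law with respect to the product. As an operator, it has singular values $\lambda_0=1,\lambda_1,\dots$, with $\sum_{i\ge1}\lambda_i^2=\chi$. The likelihood ratio of the broken sample is the average of $\prod_iK(A_i,B_{\pi(i)})$ over permutations $\pi$. By the cycle index formula, its second moment is

$$\mathbb E_\pi\prod_{\text{cycles }\sigma\text{ of }\pi}\ \sum_{i\ge0}\lambda_i^{2|\sigma|}
=[z^m]\prod_{i\ge0}\frac1{1-z\lambda_i^2}
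\le\prod_{i\ge1}\frac1{1-\lambda_i^2}\le\frac1{1-\chi}.\qquad\square$$

The next lemma is the main step. It bounds the Fisher information of a broken sample when the members of each pair may be strongly dependent.

*Lemma 9 (Information in a Broken Sample):* Fix $\gamma,\lambda\in(0,1)$. Let $Z_1,\dots,Z_m$ be independent with law $P$. Suppose that $P$ has density $K\le D:=m^{1-\gamma}$ with respect to the product of its marginals, and that $A$ and $B$ have maximal correlation at most $\lambda$. Let $|h|\le\varepsilon$ everywhere and $\mathbb E_Ph=0$. Put

$$N=\mathbb E_PK,\qquad \omega^2=\mathbb E(\mathbb E[h|A])^2+\mathbb E(\mathbb E[h|B])^2.$$

Then $S=\sum_ih(Z_i)$ satisfies

$$\mathbb E(\mathbb E[S|\mathcal O])^2\le O(\log^4m)\,(\varepsilon^2N+m\omega^2).$$

*Proof:* We construct $U$ with $\mathbb E[U|\mathcal O]=0$ that is close to $S$ in $L^2$. Note that $N\ge1$.

*Step 1: A kernel on pairs.* For $z=(a,b)$ and $z'=(a',b')$, let $q(z,z')=K(a,b')$. This kernel is doubly stochastic with respect to $P$. Its operator $\mathsf Q$ on $L^2(P)$ has norm at most $\lambda$ on functions of mean zero. The kernel $q_j$ of $\mathsf Q^j$ satisfies

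$$q_j\le D,\qquad \int q_j(z,z')^2\,dP(z')\le D,\qquad \iint q_j^2\,dP\,dP\le N. \tag{11}$$

For $j\ge2$, Cauchy–Schwarz gives $|q_j-1|\le D\lambda^{j-2}$. Choose $j_0=O(\log m)$ such that

$$|q_j-1|\le m^{-2}\quad\text{for all }j\ge j_0. \tag{12}$$

Set $s_0=\lceil4/\gamma\rceil$ and $k=s_0j_0$.

*Step 2: Switching along a cycle.* With indices modulo $k$, define

$$\Pi=\prod_{l=1}^kq(z_l,z_{l+1}),\qquad F=\Pi\cdot\big(h(a_1,b_1)-h(a_1,b_2)\big).$$

Let $\Phi$ be bounded and $\mathcal O$-measurable. Against the product of all marginals, the expectation $\mathbb E[\Phi F(Z_1,\dots,Z_k)]$ has integrand

$$\Phi\cdot\big(h(a_1,b_1)-h(a_1,b_2)\big)\prod_{l\le k}K(a_l,b_l)K(a_l,b_{l+1})\prod_{l>k}K(a_l,b_l).$$

Reflect the first $k$ indices by $a_l\mapsto a_{2-l}$ and $b_l\mapsto b_{3-l}$. This preserves the measure, $\Phi$ and both products, and it changes the sign of the difference. Hence $\mathbb E[F|\mathcal O]=0$.

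Let $U$ be $m$ times the average of $F$ over ordered $k$-tuples of distinct indices. Then

$$\mathbb E(\mathbb E[S|\mathcal O])^2\le\mathbb E(U-S)^2.$$

*Step 3: Overlaps.* We estimate the right side as for a $U$-statistic [10]. The variable $(U-S)/m$ is the average of the centered kernel $\widetilde F=F-h(z_1)$. For a set $V$ of positions, let $\widetilde F_V=\mathbb E[\widetilde F\mid Z_l,\ l\in V]$, and put $v_s=\max_{|V|=s}\mathbb E\widetilde F_V^2$.

Two independent random $k$-tuples share $s$ indices with probability at most $(k^2/m)^s$. Conditioning on the shared variables and applying Cauchy–Schwarz gives

$$\mathbb E(U-S)^2\le m^2\sum_{s=1}^k(k^2/m)^sv_s. \tag{13}$$

*Step 4: One shared index.* Let $V=\{l\}$. First consider $(\Pi-1)h(z_1)$. If $l=1$, its conditional mean is $(q_k(z_1,z_1)-1)h(z_1)$, which is at most $\varepsilon m^{-2}$ in absolute value. If $l\ne1$, its conditional mean is

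$$\int q_i(z_l,z)\,h(z)\,q_j(z,z_l)\,dP(z),\qquad i+j=k,\quad i,j\ge1.$$

One of $i,j$ is at least $j_0$. By (12), replacing that kernel by $1$ costs at most $\varepsilon m^{-2}$. What remains is $\mathsf Q^ih$ or $(\mathsf Q^*)^jh$. Both have norm at most $\omega$, because $\mathsf Qh=\mathsf Q\,\mathbb E[h|B]$ and $\mathsf Q^*h=\mathsf Q^*\mathbb E[h|A]$.

Next consider $\Pi h(a_1,b_2)$. The arcs from $l$ to $1$ and from $2$ to $l$ have total length $k-1$, so one has length at least $j_0$. Replace its kernel by $1$, at the same cost. Integrating $K(a_1,b_2)h(a_1,b_2)$ over the freed endpoint gives $\mathbb E[h|A=a_1]$ or $\mathbb E[h|B=b_2]$. The other arc, which may have length zero, acts as a contraction. Thus

$$v_1=O(\omega^2+\varepsilon^2m^{-4}).$$

*Step 5: Several shared indices.* Let $|V|=s\ge2$. Then $|\widetilde F_V|\le2\varepsilon\Pi_V+\varepsilon$. Here $\Pi_V$ is a product of $s$ kernels $q_j$, one for each arc between consecutive positions of $V$.

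The kernel of the longest arc is at most $2$ if $s\le s_0$, by (12), and it is always at most $D$. The other $s-1$ arcs form a path. Integrating from one end and using (11), their product has second moment at most $ND^{s-2}$. Hence $v_s=O(\varepsilon^2ND^{s-2})$ for $s\le s_0$, and $v_s=O(\varepsilon^2ND^s)$ for all $s$.

For large $m$, we have $k^2D/m\le m^{-\gamma/2}$. The terms of (13) with $s\ge2$ therefore sum to at most

$$O(\varepsilon^2N)\Big(k^4\sum_{s\ge2}m^{-\gamma(s-2)/2}+m^2\sum_{s>s_0}m^{-\gamma s/2}\Big)=O(k^4\varepsilon^2N).$$

The term with $s=1$ is $mk^2v_1$. Since $k=O(\log m)$, the lemma follows. □

*Lemma 10:* Let $P$ be the law of $(A,B)\in\mathbb R^n\times\mathbb R^n$ whose coordinate pairs are independent standard bivariate normals with correlation $\rho_0\to\rho$. Suppose that

$$|h|\le\varepsilon=r^{-2\zeta+o(1)},\qquad \mathbb E_Ph=0,\qquad \mathbb E(\mathbb E[h|A])^2+\mathbb E(\mathbb E[h|B])^2\le r^{-2}.$$

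If $4\zeta>\varphi(c)$, the broken samples of $r$ pairs from $P$ and from $(1+h)P$ are at total variation distance $o(1)$. If $4\zeta>1$, the same holds for the unbroken samples.

*Proof:* For $0\le\tau\le1$, put $P_\tau=(1+\tau h)P$, $h_\tau=h/(1+\tau h)$ and $S_\tau=\sum_ih_\tau(Z_i)$. For an event $E$ in any $\sigma$-field $\mathcal G$,

$$\Big|\frac d{d\tau}P_\tau^{\otimes r}(E)\Big|^2=\big|\mathbb E_\tau[\mathbf 1_ES_\tau]\big|^2\le\mathbb E_\tau(\mathbb E_\tau[S_\tau|\mathcal G])^2. \tag{14}$$

The right side is always at most $4r\varepsilon^2$. This settles the case $4\zeta>1$, and with it the case $cJ_\rho\ge1$.

Assume now that $cJ_\rho<1$, so that $\varphi(c)<1$. Choose $\gamma>0$ with

$$\varphi(c)+3\gamma<\min\{4\zeta,1\},\qquad 1-2\gamma>cJ_\rho.$$

We will find $\mathcal G\supseteq\mathcal O$ for which (14) is $o(1)$, uniformly in $\tau$.

*Step 1: Exposing the conspicuous pairs.* Let $K$ be the density of $P$ with respect to the product of its marginals. Define $\sigma>1$ by $J_\rho+\rho^2(\sigma-1)/2=(1-2\gamma)/c$, and put

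$$\mathcal A=\{a:\|a\|^2\le\sigma n\},\qquad \mathcal E=\{K>r^{1-\gamma}\}\cup\{A\notin\mathcal A\}\cup\{B\notin\mathcal A\}.$$

Given $A=a$, write $B=\rho_0a+\sqrt{1-\rho_0^2}\,\xi$ with $\xi$ standard Gaussian. Then

$$\log K=nJ_{\rho_0}+\tfrac12(\|B\|^2-\|\xi\|^2).$$

Uniformly for $a\in\mathcal A$, we have $\|\xi\|^2/n\to1$ and $\|B\|^2/n=\rho^2\|a\|^2/n+1-\rho^2+o(1)$ in probability. Consequently,

$$\sup_{a\in\mathcal A}P(\mathcal E\mid A=a)=o(1), \tag{15}$$

and the same holds with $A$ and $B$ exchanged.

The norm $\|B\|$ is stochastically increasing in $\|a\|$. For $a\notin\mathcal A$, the same calculation therefore gives $K\ge r^{1-3\gamma}$ with conditional probability $1-o(1)$. Hence $p:=P(\mathcal E)\le5P(K\ge r^{1-3\gamma})$.

By (9), $\mathbb E_PK^{s_*}=r^{c\Lambda(s_*)+o(1)}$. Markov's inequality and the bound $\min\{K,r\}\le r^{1-s_*}K^{s_*}$ give

$$rp\le r^{\varphi(c)+3\gamma+o(1)},\qquad \mathbb E_P[K\mathbf 1_{\mathcal E^c}]\le r^{\varphi(c)+o(1)}. \tag{16}$$

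In particular, $p\to0$.

*Step 2: The law of the remaining pairs.* Let $P'=P_\tau(\cdot\mid\mathcal E^c)$ and $w=dP'/dP$. By (15), $\mathbb E_P[\,|w-1|\mid A=a]=o(1)$ uniformly on $\mathcal A$, and likewise for $B$. The marginals of $P'$ thus have density $1+o(1)$ on $\mathcal A$ relative to the Gaussian measure, and they vanish elsewhere.

It follows that the density $K'$ of $P'$ with respect to the product of its own marginals satisfies

$$K'\le2K\mathbf 1_{\mathcal E^c}\le2r^{1-\gamma},\qquad \mathbb E_{P'}K'\le r^{\varphi(c)+o(1)}.$$

Let $f(A)$ and $g(B)$ have mean zero and variance one under $P'$, and extend $f,g$ by zero outside $\mathcal A$. Under $P$, they have means $o(1)$ and second moments $1+o(1)$. Moreover,

$$|\mathbb E_{P'}fg-\mathbb E_Pfg|\le\big(\mathbb E_P[|w-1|f^2]\ \mathbb E_P[|w-1|g^2]\big)^{1/2}=o(1).$$

By Gebelein's inequality, the maximal correlation of $P'$ is at most $(1+\rho)/2$ for large $r$.

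Put $\bar h=\mathbb E_{P'}h_\tau$. Then $\bar h=-\mathbb E_P[h\mathbf 1_{\mathcal E}]/P_\tau(\mathcal E^c)=O(\varepsilon p)$. For $a\in\mathcal A$,

$$|\mathbb E_{P'}[h_\tau|A=a]|\le2\,|\mathbb E_P[h|A=a]|+2\varepsilon P(\mathcal E|A=a),$$

and similarly for $B$. Thus the function $h_\tau-\bar h$ has $\omega^2=O(r^{-2}+\varepsilon^2p)$ under $P'$.

*Step 3: Splitting the score.* Let $\mathcal G$ reveal the indices and values of the pairs in $\mathcal E$, together with the broken sample of the others. Write

$$S_\tau=\sum_i\big(h_\tau\mathbf 1_{\mathcal E}+\bar h\mathbf 1_{\mathcal E^c}\big)(Z_i)+\sum_{i:Z_i\notin\mathcal E}\big(h_\tau(Z_i)-\bar h\big).$$

The first sum has independent centered terms and second moment $O(\varepsilon^2rp)$.

Given the exposed pairs, the remaining $m$ pairs are independent with law $P'$. We have $m\ge r/2$ except with probability $e^{-\Omega(r)}$, and the exceptional event contributes $o(1)$. When $m\ge r/2$, Lemma 9 applies to the second sum, with $\gamma/2$ in place of $\gamma$. By (16), the right side of (14) is at most

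$$\varepsilon^2r^{\varphi(c)+3\gamma+o(1)}+o(1)=o(1).$$

Integrating over $\tau$ finishes the proof. □

*Proof of Theorem 2:* Use the family (6), with independent uniform block signs and a uniformly random ordering of the features. Fix the labels $y$.

*Step 1: Reduction to independent pairs.* Each block contains two neighbor pairs of rows. Put $\rho_0=\rho\cos\theta\cos\vartheta$ and $\beta=\rho\sin\theta\sin\vartheta\le\delta$. Given the block sign $s$, each pair has the Gaussian law $P_{y,s}$ with correlation $\rho_0-sy_l\beta$ in sample $l$. Let $P_y=(P_{y,+}+P_{y,-})/2$.

Let $Q_{y,s}$ be the joint law of the two pairs given $s$. In each sample, the covariances of $Q_{y,s}$ and $P_{y,s'}\otimes P_{y,s''}$ differ by $O(\theta)$, and both dominate $(1-\rho)\mathrm{Id}$. For all signs $s,s',s''$, their $\chi^2$-divergence is therefore

$$(1+O(\theta^2))^n-1=o(1).$$

By joint convexity, the same bound holds between $(Q_{y,+}+Q_{y,-})/2$ and $P_y\otimes P_y$.

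Apply Lemma 8 to the $r/2$ blocks, treating each neighbor pair as one object. Up to total variation $o(1)$, we may then replace the unordered list of neighbor pairs by $r$ independent draws from $P_y$.

The matrix $X$, together with its neighbor relation, is obtained from this list by shuffling. The matrix $X$ alone is obtained by shuffling its broken sample. It suffices to compare $P_y$ with the law $P$ of Lemma 10, which does not depend on $y$.

*Step 2: The size of the perturbation.* Let $h_0=dP_y/dP-1$ and $\mathcal B=\{\|A\|\le n,\ \|B\|\le n\}$. On $\mathcal B$, the first two derivatives of $\log(dP_{y,s}/dP)$ with respect to $\beta$ are $O(n^2)$. The linear terms cancel when we average over $s$, so $|h_0|=O(n^4\delta^2)$ on $\mathcal B$.

Both $P_y$ and $P$ have standard Gaussian marginals. Hence $\mathbb E_P[h_0|A]=\mathbb E_P[h_0|B]=0$, and both laws give $\mathcal B^c$ probability $e^{-\Omega(n^2)}$.

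Set $h=h_0\mathbf 1_{\mathcal B}-\mathbb E_P[h_0\mathbf 1_{\mathcal B}]$. Then $|h|=O(n^4\delta^2)$ and $\mathbb E_P|h-h_0|=e^{-\Omega(n^2)}$, which is smaller than every power of $r$. So $h$ satisfies the hypotheses of Lemma 10, and replacing $P_y$ by $(1+h)P$ in all $r$ draws costs $o(1)$. Lemma 10 now gives both assertions, uniformly in $y$. □

### C. Proof of Theorem 3

Call the classes $1$ and $2$. Put $\Gamma=\mathrm{diag}(\cos\theta_i)$, $\Delta=\mathrm{Id}-\Gamma^2$ and $\nu=(\mathrm{tr}\,\Delta^2/r)^{1/2}$. Then $\mathrm{tr}\,\Delta\le r\nu$. We may assume $\nu\le1/2$, since otherwise the claim is trivial.

The noise is rotation invariant, so $X^TX$ can be simulated from the Gram matrix of the noiseless samples. It suffices to treat the latter. Choose principal bases of the two subspaces, and disclose $y_l$ and $\mathbf g_l$ for all $l<n$.

If $y_n=a$, the remaining Gram entries are, up to a fixed factor,

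$$\mathbf v=Y_a^T\mathbf g_n\qquad\text{and}\qquad\|\mathbf g_n\|^2.$$

Here column $l$ of $Y_a$ is $\mathbf g_l$ if $y_l=a$, and $\Gamma\mathbf g_l$ otherwise. Let $V_a=Y_a^TY_a$. The entry $(l,l')$ of $V_1-V_2$ is $\pm\mathbf g_l^T\Delta\mathbf g_{l'}$ if $y_l=y_{l'}$, and zero otherwise. Therefore

$$\mathbb E\|V_1-V_2\|_F^2\le n(\mathrm{tr}\,\Delta)^2+(2n+n^2)\,\mathrm{tr}\,\Delta^2\le4nr^2\nu^2. \tag{17}$$

Given the labels, $\mathbb EV_a$ is diagonal with entries in $[r/2,r]$. For a unit vector $\mathbf z$, the Gaussian vector $Y_a\mathbf z$ has covariance at most $\mathrm{Id}$. Apply Bernstein's inequality on a $1/4$-net of size at most $9^n$. For small enough $c_0$, both $V_a$ then have spectrum in $[r/4,2r]$, except with probability $O(e^{-c_0r})$.

On this event, Pinsker's inequality shows that the two laws $N(0,V_a)$ of $\mathbf v$ are at total variation distance $O(\|V_1-V_2\|_F/r)$.

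Given $\mathbf v$, the squared norm $\|\mathbf g_n\|^2$ is $\mathbf v^TV_a^{-1}\mathbf v$ plus an independent $\chi^2_{r-n+1}$ variable. That variable has a unimodal density bounded by $O(r^{-1/2})$, so a shift by $x$ changes its law by $O(|x|/\sqrt r)$ in total variation. Writing $\|\cdot\|_*$ for the nuclear norm, the expected shift satisfies

$$\mathbb E|\mathbf v^T(V_1^{-1}-V_2^{-1})\mathbf v|\le2r\|V_1^{-1}-V_2^{-1}\|_*=O(\sqrt n\,\|V_1-V_2\|_F/r).$$

Since $n\le r$, the two joint laws are also at distance $O(\|V_1-V_2\|_F/r)$.

Averaging with (17), the hypotheses $y_n=1$ and $y_n=2$ are at distance $O(\sqrt n\,\nu+e^{-c_0r})$, even given all other labels. Deciding whether $y_1=y_n$ is a test between these equally likely hypotheses, which proves the bound. □

## References

[1] M. A. Arcones, "Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors," *Ann. Probab.*, vol. 22, 1994.

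[2] Z. Bai and T. Hsing, "The broken sample problem," *Probab. Theory Related Fields*, vol. 131, 2005.

[3] R. R. Coifman and M. Gavish, "Harmonic analysis of digital data bases," in *Wavelets and Multiscale Analysis*. Birkhäuser, 2011.

[4] O. E. Dai, D. Cullina, and N. Kiyavash, "Database alignment with Gaussian features," in *Proc. AISTATS*, 2019.

[5] M. H. DeGroot and P. K. Goel, "Estimation of the correlation coefficient from a broken random sample," *Ann. Statist.*, vol. 8, 1980.

[6] D. Donoho and J. Jin, "Higher criticism for detecting sparse heterogeneous mixtures," *Ann. Statist.*, vol. 32, 2004.

[7] B. Even, C. Giraud, and N. Verzelen, "Computational lower bounds in latent models: Clustering, sparse-clustering, biclustering," preprint, 2025.

[8] Q. Gu and J. Zhou, "Co-clustering on manifolds," in *Proc. ACM SIGKDD*, 2009.

[9] R. Heckel and H. Bölcskei, "Robust subspace clustering via thresholding," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

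[10] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, vol. 19, 1948.

[11] S. Jiao, Y. Wu, and J. Xu, "The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions," preprint, 2025.

[12] N. Le Roux, Y. Bengio, P. Lamblin, M. Joliveau, and B. Kégl, "Learning the 2-D topology of images," in *Proc. NIPS*, 2007.

[13] Z. Li, Y. Zhang, and S. Arora, "Why are convolutional nets more sample-efficient than fully-connected nets?" in *Proc. ICLR*, 2021.

[14] G. Liu, Z. Lin, S. Yan, J. Sun, Y. Yu, and Y. Ma, "Robust recovery of subspace structures by low-rank representation," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 35, 2013.

[15] G. Liu and S. Yan, "Latent low-rank representation for subspace segmentation and feature extraction," in *Proc. ICCV*, 2011.

[16] A. Y. Ng, "Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance," in *Proc. ICML*, 2004.

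[17] N. Shahid, N. Perraudin, and P. Vandergheynst, "Low-rank matrices on graphs: Generalized recovery & applications," arXiv:1605.05579, 2016.

[18] M. Soltanolkotabi, E. Elhamifar, and E. J. Candès, "Robust subspace clustering," *Ann. Statist.*, vol. 42, 2014.

[19] P. Wang, H. Liu, A. M.-C. So, and L. Balzano, "Convergence and recovery guarantees of the K-subspaces method for subspace clustering," in *Proc. ICML*, 2022.

[20] M. Yin, J. Gao, Z. Lin, Q. Shi, and Y. Guo, "Dual graph regularized latent low-rank representation for subspace clustering," *IEEE Trans. Image Process.*, vol. 24, 2015.

[21] H. Zhang, Z. Lin, and C. Zhang, "A counterexample for the validity of using nuclear norm as a convex surrogate of rank," arXiv:1304.6233, 2013.
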